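\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\sC}{\mathsf{C}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Td}{\mathcal{T}_d}

\begin{document}

\title[Minimax rates for EIG]{Beyond local accuracy -- minimax recovery of latent geodesic distances from local covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical intrinsic geometry (EIG) uses local covariance matrices to measure distances on a hidden manifold that is seen through an unknown nonlinear observation. We determine the minimax rate for recovering all latent geodesic distances from $n$ short bursts of data, in every dimension $d\ge2$ and for every H\"older smoothness $\beta>0$ of the metric. The distances can be recovered polynomially faster than the metric tensor. For Gaussian bursts the rate is $(\log n/n)^{\beta/(2\beta+d-1)}$ when $\beta\ge2$ and $n^{-2\beta/(3\beta+2d)}$ when $\beta<2$, with a logarithmic gap only when $d=2$ and $\beta<2$. Shortest paths for an undersmoothed EIG metric attain it. For bursts that fill small geodesic balls we find a faster minimax rate, up to logarithms, and attain it with a variation of EIG.
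\end{abstract}

\maketitle

\section{Introduction}

Local covariance matrices record how data vary around a point, and they can be used to undo the distortion of a measuring device. This is the idea of empirical intrinsic geometry (EIG) \cite{SC,TC}. A hidden Riemannian manifold $M$ is observed through an unknown diffeomorphism $\mathsf\Phi$. A small isotropic cloud of points on $M$, called a \emph{burst}, appears as an ellipsoidal cloud, and the inverse of its covariance gives back the hidden metric.

Malik, Shen, Wu and Wu \cite{MSWW} justified EIG on manifolds. They showed that exact local covariances give accurate distances between nearby points, and they left a statistical treatment to future work. Later work has studied optimal estimation of the local precision matrix \cite{GSTW} and extensions to distribution-valued data \cite{WLM}. Minimax theory for geodesic distances exists when the manifold is observed without deformation \cite{AC,ABL}, and there are recovery results when noisy pairwise distances are the data \cite{HJM}. For EIG, to our knowledge, the basic question has remained open: how accurately do $n$ bursts determine the geodesic distances of $M$, and does EIG achieve that accuracy?

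An analysis that adds up local errors along a path is limited by the accuracy of the metric tensor. For a $\beta$-H\"older function in dimension $d$, the classical orders of accuracy are $n^{-\beta/(2\beta+d)}$ in regular models \cite{Stone} and $n^{-\beta/(\beta+d)}$ in models with a sharp edge \cite{KT}. We show that, up to logarithms, the minimax error for geodesic distances is this local accuracy raised to the power
\begin{equation}\label{kappa}
\kappa=\frac{2\beta+d}{2\beta+d-\min\{\beta/2,1\}}>1 .
\end{equation}
The first contribution of this paper is to prove this for Gaussian bursts, which arise from the diffusion model of \cite{SC}. Here EIG followed by shortest paths is optimal, provided that covariances are pooled over a smaller region than local accuracy would suggest. The second contribution is to prove it for bursts that fill geodesic balls, which is the model of \cite{MSWW}. Here the optimal rate is attained by a covariance computed from a thin outer shell of each ellipsoid.

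Several earlier ideas enter the proofs. Chen and Gao \cite{CG} found the minimax rate for integrals of a regression function over a submanifold, which is $n^{-\beta/(2\beta+d-1)}$ for a given curve. Our curve is unknown, and we show that this changes the exponent exactly when $\beta<2$. The upper bounds rest on a stability theorem with the exponent $4/3$, which Kerstein and Ashurst \cite{KA} predicted for the speed of fronts in weakly random media. The lower bounds hide a path in noise, following Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ}, and use the unpredictable paths of \cite{BPP,HM}. Correcting a pilot estimate by counting points near an edge is a known device for linear functionals of a boundary; see \cite{KT,RS}.

In Section \ref{S2} we define the pooled local covariance and state the stability theorem. Section \ref{S3} treats EIG and Gaussian bursts. Section \ref{S4} treats ball bursts and the shell covariance, and Section \ref{S5} concludes. All proofs are in the appendices.

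\subsection{Notation and statistical setup}

Let $N=\mathsf\Phi(M)\subset\RR^q$ be a closed, connected, smooth submanifold of dimension $d\ge2$. We treat $N$ as known until Proposition \ref{P1}. Let $\Pi_y$ be the orthogonal projection onto $T_yN$. The \emph{graph chart} at $y$ is the map $z\mapsto\Pi_y(z-y)$, restricted so that its image is a ball of a fixed small radius. Norms of functions are computed in these charts. A function is in $C^\beta$ if it has $p=\lceil\beta\rceil-1$ derivatives and those of order $p$ are $(\beta-p)$-H\"older. For a matrix field $F$ on $N$, put
\[
\|F\|_{(r)}=\|F\|_\infty+r\operatorname{Lip}(F).
\]
The indicator of an event is written $\chi\{\cdot\}$.

As in \cite{MSWW}, the \emph{truncated inverse} of a symmetric matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_i$ is $\Td[A]=\sum_{i\le d}\lambda_i^{-1}u_iu_i^\top$. The \emph{local covariance field} is the $q\times q$ matrix $\sC(y)=\nabla\mathsf\Phi(x)\nabla\mathsf\Phi(x)^\top$, where $y=\mathsf\Phi(x)$ and the derivative is written in an orthonormal basis of $T_xM$. The metric
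\[
g_y(v,v)=v^\top\Td[\sC(y)]\,v,\qquad v\in T_yN,
\]
makes $\mathsf\Phi$ an isometry. So the latent geodesic distance is the distance $\sd_g$ of $g$. Every metric on $N$ arises in this way.

\begin{definition}
The class $\mathcal M(\beta,\Lambda)$ consists of the pairs $(\sC,P)$ with the following properties. The symmetric matrix $\sC(y)$ has range $T_yN$ and nonzero eigenvalues in $[\Lambda^{-1},\Lambda]$, and $\|\sC\|_{C^\beta}\le\Lambda$. The function $P$ is a probability density on $N$ with $\Lambda^{-1}\le P\le\Lambda$.
\end{definition}

\begin{definition}\label{D2}
Fix $m\ge1$. The data are $n$ independent bursts $(Y_i,V_{i1},\dots,V_{im})$, where $Y_i$ has density $P$ and $V_{ij}=\sC(Y_i)^{1/2}U_{ij}$. Given $Y_i$, the $U_{ij}$ are independent. They are standard Gaussian on $T_{Y_i}N$ for \emph{Gaussian bursts}, and uniform on the unit ball of $T_{Y_i}N$ for \emph{ball bursts}. The minimax risk is
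\[
\mathcal R_n=\inf_{\hat\sd}\ \sup_{\mathcal M(\beta,\Lambda)}\EE\,\|\hat\sd-\sd_g\|_\infty ,
\]
where the norm is the supremum over $N\times N$.
\end{definition}

The two models are the small-scale limits of the rescaled displacement of a Brownian motion on $M$ and of a point in a geodesic ball of $M$. We allow $m=1$, in which case no single burst has a covariance of rank $d$.

Write $\bar\beta=\min\{\beta,2\}$ and $D=2\beta+d-\bar\beta/2$. Then $\kappa-1=\bar\beta/(2D)$, and
\begin{equation}\label{gap}
\beta/D<1/2,\qquad 0<(\kappa-1)\beta<\min\{\beta/3,1/2\}.
\end{equation}
Constants $c,C>0$ depend only on $N,\beta,m,\Lambda$ and the tail constant $\Lambda'$ introduced below. Every statement is for $n$ sufficiently large in terms of these quantities.

\section{Pooled Local Covariance and a Stability Theorem}\label{S2}

We first describe the input of the estimator in a form that covers both models.

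\begin{definition}
Independent and identically distributed pairs $(Y_i,S_i)$, $i\le n$, form a \emph{covariance sample with bias $b$ and variance $v>0$} if $Y_i$ has density $P$, $S_i$ is a symmetric $q\times q$ matrix, and
\[
\|\EE[S_i|Y_i]-\sC(Y_i)\|\le b,\qquad \EE\big[\|S_i-\EE[S_i|Y_i]\|^2\,\big|\,Y_i\big]\le v,
\]
and $\EE[e^{\|S_i\|/\Lambda'}|Y_i]\le2$.
\end{definition}

Gaussian bursts give $S_i=V_{i1}V_{i1}^\top$, and ball bursts give $S_i=(d+2)V_{i1}V_{i1}^\top$. Both have $b=0$ and $v=C$. Bursts of positive radius $\epsilon$ are also covered. In the smooth setting of \cite{MSWW}, draw $Y_i'$ from $P$ conditioned on the $g$-ball of radius $\epsilon$ about $Y_i$. By \cite[Lemma 3]{MSWW}, the matrix $(d+2)\epsilon^{-2}(Y_i'-Y_i)(Y_i'-Y_i)^\top$ has conditional mean $\sC(Y_i)+O(\epsilon^2)$.

\begin{definition}
For a bandwidth $r\in(0,1)$, let $\mathcal A$ be a maximal $r$-separated subset of $N$, with Voronoi cells $N_a$, $a\in\mathcal A$. Let $\hat Q_a(y)$ be the entrywise least squares fit to $\{(Y_i,S_i):Y_i\in N_a\}$ by a polynomial of degree at most $p$ in $\Pi_a(y-a)$. The \emph{pooled local covariance} is
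\[
\hat\sC_r(y)=\sum_{a\in\mathcal A}\psi_a(y)\hat Q_a(y),\qquad \psi_a(y)=\frac{(2r-|y-a|)_+}{\sum_{a'}(2r-|y-a'|)_+}.
\]
\end{definition}

The following description of its error is standard. A proof is given in Appendix \ref{AB}.

\begin{lemma}\label{L1}
Suppose that $nr^d\ge\log^2n$ and $r\le1/\log n$, and put
\begin{equation}\label{sigma}
\sigma^2=\frac{v}{nr^d},\qquad \tau=\sigma\sqrt{\log n}+\frac{\log^2n}{nr^d}.
\end{equation}
With probability at least $1-n^{-4}$, the points $Y_i$ are such that, conditionally on them,
\[
\hat\sC_r=\sC+\sum_{a}Z_a+O(b+r^\beta)
\]
uniformly on $N$. The fields $Z_a$ are independent and centered, $Z_a$ vanishes outside the ball $B(a,2r)$, and
\[
\EE\|Z_a\|_{(r)}^2\le C\sigma^2,\qquad \PP(\|Z_a\|_{(r)}>C\tau)\le n^{-8}.
\]
In particular, $\|\hat\sC_r-\sC\|_\infty\le C(b+r^\beta+\tau)$ with probability at least $1-n^{-3}$.
\end{lemma}

Thus the estimated metric carries noise of size $\sigma$ and range $r$. Along a fixed geodesic the noise averages to $\sigma\sqrt r$. A shortest path for the noisy metric, however, seeks out favorable noise. The next theorem bounds what it can gain. We write $g+W$ for the metric $g_y(v,v)+v^\top W(y)v$.

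\begin{theorem}\label{T1}
Let $\sigma,\lambda\in(0,1]$ and $1/n\le r\le\min\{\lambda,1/\log n\}$, and put $\theta=\max\{\sigma^{2/3},r/\lambda\}$. Let $g$ be a twice continuously differentiable metric on $N$ with $\Lambda^{-1}|v|^2\le g(v,v)\le\Lambda|v|^2$, whose derivatives of order $j=1,2$ are bounded by $\Lambda\lambda^{-j}$.

Let $W=\sum_aW_a$ be a finite sum of independent, centered fields of symmetric matrices. Suppose that $W_a$ vanishes outside a deterministic closed set $O_a$ of diameter at most $\Lambda r$, that each point lies in at most $\Lambda$ of these sets, and that
\[
\EE\|W_a\|_{(r)}^2\le\sigma^2,\qquad \|W_a\|_{(r)}\le\frac{\sigma}{\sqrt\theta\,\log^2n}.
\]
Then, with probability at least $1-n^{-3}$,
\[
\|\sd_{g+W}-\sd_g\|_\infty\le C\sigma\sqrt{\theta+r\log n}.
\]
\end{theorem}

The proof is in Appendix \ref{AA}. No assumption is made on conjugate points or on the uniqueness of geodesics. For $\lambda=1$ the bound is of order $\sigma^{4/3}+\sigma\sqrt{r\log n}$. The exponent $4/3$ can be understood as follows. Tilting a path by an angle $\theta$ costs $\theta^2$ per unit length. It lets the path choose among independent noise values once in every stretch of length $r/\theta$, which gains $\sigma\sqrt\theta$ per unit length. The two balance at $\theta=\sigma^{2/3}$.

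\section{Empirical Intrinsic Geometry and Its Optimality}\label{S3}

\subsection{Global accuracy of EIG}

The squared EIG distance between nearby points $y,z$ is the quadratic form $\frac12(\Td[\sC(y)]+\Td[\sC(z)])$ evaluated at $y-z$. We insert the pooled covariance and take shortest paths with infinitesimal steps.

\begin{definition}
The \emph{pooled EIG distance} $\hat\sd_r$ is the geodesic distance of the metric $\hat g_y(v,v)=v^\top\Td[\hat\sC_r(y)]v$ on $N$. We set $\hat\sd_r=0$ if a least squares problem is singular, or if $\hat g$ is not a continuous metric between $(2\Lambda)^{-1}$ and $2\Lambda$ times the Euclidean one. In particular, $\hat\sd_r\le C$.
\end{definition}

\begin{theorem}\label{T2}
Take a covariance sample with bias $b$ and variance $v$, with $(\sC,P)\in\mathcal M(\beta,\Lambda)$. Let $\sigma$ be as in \eqref{sigma} and $\theta=\max\{\sigma^{2/3},r^{\bar\beta/2}\}$. If
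\begin{equation}\label{cond}
nr^d\ge\log^2n\quad\text{and}\quad\theta\log^9n\le\min\{1,vnr^d\},
\end{equation}
then, with probability at least $1-n^{-2}$,
\begin{equation}\label{upper}
\|\hat\sd_r-\sd_g\|_\infty\le C\big(b+r^\beta+\sigma^{4/3}+\sigma\sqrt{r\log n}\big).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{AB}. The term of order $\sigma$ in Lemma \ref{L1} is absent from \eqref{upper}.

\subsection{The minimax rate for Gaussian bursts}

\begin{theorem}\label{T3}
Let $\Lambda$ be sufficiently large in terms of $N,\beta,m$. For Gaussian bursts the following hold.
\begin{enumerate}
\item When $\beta\ge2$,
\[
\mathcal R_n\asymp(\log n/n)^{\frac{\beta}{2\beta+d-1}}.
\]
\item When $0<\beta<2$ and $d\ge3$,
\[
\mathcal R_n\asymp n^{-\frac{2\beta}{3\beta+2d}}.
\]
\item When $0<\beta<2$ and $d=2$,
\[
c\,(n\log^2n)^{-\frac{2\beta}{3\beta+4}}\le\mathcal R_n\le C\,n^{-\frac{2\beta}{3\beta+4}}.
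\]
\end{enumerate}
The upper bounds are attained by $\hat\sd_r$, with $r=(\log n/n)^{1/D}$ in the first case and $r=n^{-1/D}$ in the others.
\end{theorem}

The proof is in Appendix \ref{AC}. We make three comments.

First, the bandwidth is smaller than the usual $n^{-1/(2\beta+d)}$. It pays to accept noisier covariance matrices, because bias accumulates along a path while most of the noise cancels.

Second, the transition at $\beta=2$ is geometric. A short cut of width $r$ can save a length $r^\beta$, while moving sideways by $r$ over unit length costs $r^2$. When $\beta<2$, a useful short cut can therefore wander by much more than its width. This makes it hard for any method to find, and the rate is slower than the rate for a given curve.

Third, all metrics used in the lower bounds are $C^\infty$. The parameter $\beta$ only says which norm is controlled uniformly.

\section{Geodesic Balls and a Variation of EIG by Shell Covariance}\label{S4}

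\subsection{The shell covariance}

A ball burst has a sharp edge, and the points near the edge are the most informative. To locate them we use a preliminary estimate. For $0<\eta\le1/2$, call a field $A$ an \emph{$\eta$-pilot} if $A(y)$ is positive semidefinite with range $T_yN$ and $(1-\eta)A\preceq\sC\preceq(1+\eta)A$.

\begin{definition}
Given a deterministic $\eta$-pilot, write $A=A(Y_i)$, $V=V_{i1}$ and $\varrho=(V^\top\Td[A]V)^{1/2}$. The \emph{shell covariance} of the $i$th burst is
\[
S_i=(1-2\eta)A+\Big((d+2)\frac{VV^\top}{\varrho^2}-A\Big)\chi\{\varrho>1-\eta\}.
\]
\end{definition}

\begin{lemma}\label{L2}
For ball bursts, the shell covariances form a covariance sample with bias $C\eta^2$ and variance $C\eta$.
\end{lemma}

A better pilot gives a smaller variance, which in turn gives a better pilot. We iterate on fresh parts of the data and then apply Theorem \ref{T2}.

\begin{theorem}\label{T4}
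Let $\Lambda$ be sufficiently large in terms of $N,\beta,m$, and let $\kappa$ be as in \eqref{kappa}. For ball bursts, every $\beta>0$ and every $d\ge2$,
\[
c\,(\log n)^{-2}\,n^{-\frac{\kappa\beta}{\beta+d}}\le\mathcal R_n\le C(\log n)^3\,n^{-\frac{\kappa\beta}{\beta+d}}.
\]
The upper bound is attained by the pooled EIG distance of shell covariances.
\end{theorem}

Lemma \ref{L2} and Theorem \ref{T4} are proved in Appendix \ref{AD}. As an example, take $d=\beta=2$ and ignore logarithms. Adding up the local errors of ordinary covariances guarantees $n^{-1/3}$. Theorem \ref{T2} improves this to $n^{-2/5}$, and the shell covariance gives the optimal $n^{-3/5}$.

\subsection{An unknown observed manifold}

Knowing $N$ is not essential in either model. Let $\mathcal N_k$ be a class of manifolds as in \cite{AL}: closed, connected, $d$-dimensional submanifolds of $\RR^q$, with a fixed lower bound on the reach and fixed bounds on the first $k$ derivatives of the inverse graph charts. We also require volume at most $\Lambda$, which is implied by $P\ge\Lambda^{-1}$.

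\begin{proposition}\label{P1}
If $k\ge\beta+3$, the upper bounds in Theorems \ref{T3} and \ref{T4} hold uniformly over $N\in\mathcal N_k$ for estimators that are not given $N$.
\end{proposition}

The proof is in Appendix \ref{AE}.

\section{Conclusion}\label{S5}

We have found the minimax exponents for latent geodesic distances in the two burst models of EIG. In both, the global distances are more accurate than the local metric, by the same power $\kappa$. For Gaussian bursts, EIG with a suitable bandwidth is optimal. For ball bursts, a faster rate is possible, and the shell covariance attains it up to logarithms.

The logarithmic factors remain undetermined in Theorem \ref{T3}(3) and Theorem \ref{T4}. The lower bounds concern the small-scale limits of Definition \ref{D2}, with fixed $m$ and known $d$. For bursts of positive radius we have proved only the upper bound \eqref{upper}.

\begin{thebibliography}{99}

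\bibitem{ABL} E. Aamari, C. Berenfeld and C. Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.} 51, 2023.

\bibitem{AL} E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47, 2019.

\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 2008.

\bibitem{AC} E. Arias-Castro and P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

\bibitem{BPP} I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. \emph{Ann. Probab.} 26, 1998.

\bibitem{BS} M. \v S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2, 1967.

\bibitem{CG} X. Chen and W. Y. Gao. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

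\bibitem{GSTW} M. Gavish, R. Talmon, P.-C. Su and H.-T. Wu. Optimal recovery of precision matrix for Mahalanobis distance from high dimensional noisy observations in manifold learning. arXiv:1904.09204.

\bibitem{HM} O. H\"aggstr\"om and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. \emph{Ann. Probab.} 26, 1998.

\bibitem{HJM} H. Huang, P. Jiradilok and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

\bibitem{KA} A. R. Kerstein and W. T. Ashurst. Propagation rate of growing interfaces in stirred fluids. \emph{Phys. Rev. Lett.} 68, 1992.

\bibitem{KT} A. P. Korostelev and A. B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.

\bibitem{MSWW} J. Malik, C. Shen, H.-T. Wu and N. Wu. Connecting dots -- from local covariance to empirical intrinsic geometry and locally linear embedding. arXiv:1804.02811.

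\bibitem{RS} M. Rei\ss{} and L. Selk. Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} 23, 2017.

\bibitem{SC} A. Singer and R. R. Coifman. Non-linear independent component analysis with diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 25, 2008.

\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.

\bibitem{TC} R. Talmon and R. R. Coifman. Empirical intrinsic geometry for nonlinear modeling and time series filtering. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.

\bibitem{WLM} C. Wang, S. Li and C. Moosm\"uller. Wasserstein Mahalanobis distances for recovering latent geometry. arXiv:2608.06560.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{T1}}\label{AA}

We use two classical results. The first is Bernstein's inequality. A sum of independent centered variables, each bounded by $B$ and with total variance at most $s^2$, exceeds $C(s\sqrt u+Bu)$ in absolute value with probability at most $2e^{-u}$. The second is the theorem of Birman and Solomjak \cite{BS}. The unit ball of $H^1([0,1];\RR^q)$ can be covered by $e^{C/\varepsilon}$ balls of radius $\varepsilon$ in the supremum norm.

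For a Lipschitz curve $\gamma$, let $L(\gamma)$ be its $g$-length. Its \emph{excess} $e(\gamma)$ is $L(\gamma)$ minus the $g$-distance between its endpoints. Speeds are measured with $g$.

\begin{lemma}\label{L3}
There is $c_0\in(0,1/2)$ such that the following holds when $r\le c_0$ and $\ell\le c_0\lambda$. Let $\gamma_1,\gamma_2:[0,2]\to N$ have constant speeds at most $\ell$, and let $|\gamma_1(t)-\gamma_2(t)|\le2r$ for $t=0,1$. Then
\[
\|\gamma_1-\gamma_2\|^2_{H^1([0,2];\RR^q)}\le C\big(r^2+\ell e(\gamma_1)+\ell e(\gamma_2)\big).
\]
\end{lemma}

\begin{proof}
Let $\zeta_i:[0,2]\to N$ be a minimizing geodesic with the endpoints of $\gamma_i$. For small $c_0$, all four curves lie in one graph chart, and we compute there.

Put $w=\gamma_i-\zeta_i$, and let $E(s)$ be the integral of the squared speed of $\zeta_i+sw$, for $0\le s\le1$. These curves have speed at most $C\ell$, and $w$ vanishes at both ends. The bounds on the derivatives of $g$ and the Poincar\'e inequality give, for small $c_0$,
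\[
E''(s)\ge c\|\dot w\|_2^2-Cc_0\|w\|_2\|\dot w\|_2-Cc_0^2\|w\|_2^2\ge c'\|w\|_{H^1}^2 .
\]
Also $E'(0)=0$ and $E(1)-E(0)=\frac12(L(\gamma_i)^2-L(\zeta_i)^2)\le2\ell e(\gamma_i)$. Hence
\begin{equation}\label{convex}
\|\gamma_i-\zeta_i\|_{H^1}^2\le C\ell e(\gamma_i).
\end{equation}

The Christoffel symbols are bounded by $C/\lambda$ and are $C/\lambda^2$-Lipschitz. So $z=\zeta_1-\zeta_2$ satisfies $|\ddot z|\le Cc_0(|z|+|\dot z|)$. Any twice differentiable function on $[0,2]$ satisfies
\[
\|z\|_\infty+\|\dot z\|_\infty\le C\big(|z(0)|+|z(1)|+\|\ddot z\|_\infty\big),
\]
and the last term can be absorbed on the left. Moreover,
\[
|z(0)|+|z(1)|\le Cr+\|\gamma_1-\zeta_1\|_\infty+\|\gamma_2-\zeta_2\|_\infty .
\]
With \eqref{convex} this proves the bound in the chart. It passes to $\RR^q$ because the inverse chart has two bounded derivatives and the speeds are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
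In this proof put $\tau=\sigma/(\sqrt\theta\log^2n)$. Since $\sigma\le\theta^{3/2}$,
\begin{equation}\label{small}
\tau\le\theta/\log^2n,\qquad \tau^2\le\sigma^2/\theta\le\sigma\sqrt\theta .
\end{equation}
We have $\|W\|_\infty\le\Lambda\tau$, so $g/2\le g+W\le2g$.

\underline{\textbf{Step 1: Reduction.}} Let $l_a(\gamma)$ be the $g$-length that $\gamma$ spends in $O_a$. Call a curve of constant speed \emph{admissible} if $L(\gamma)\le L_0$ and $l_a(\gamma)\le L_0r$ for all $a$. For a suitable constant $L_0\ge1$, every minimizing curve of $g$ or $g+W$ is admissible after reparametrization. Indeed, its part between the first and last visits to $O_a$ is also minimizing. Admissible curves satisfy
\begin{equation}\label{occup}
\sum_al_a(\gamma)\le C,\qquad\sum_al_a(\gamma)^2\le Cr .
\end{equation}

Let $X(\gamma)=\int T^\top W(\gamma)T\,ds$, where $s$ is $g$-arclength and $T=d\gamma/ds$. The $(g+W)$-length of an admissible curve from $y$ to $z$ is
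\[
\sd_g(y,z)+e(\gamma)+\tfrac12X(\gamma)+O(\tau^2).
\]
We will show that, with probability at least $1-n^{-3}$, all admissible curves satisfy
\begin{equation}\label{claim}
|X(\gamma)|\le e(\gamma)+C\sigma\sqrt{\theta+r\log n}.
\end{equation}
Applying this to minimizers of $g$ and of $g+W$, and using \eqref{small}, proves the theorem. If $L(\gamma)<r$, then $|X(\gamma)|\le C\tau r\le C\tau\theta\le C\sigma\sqrt\theta$. So assume $L(\gamma)\ge r$.

\underline{\textbf{Step 2: Coding the curves.}} Put $\ell=c_0r/\theta\le c_0\lambda$ and $J=\lceil L_0/\ell\rceil\ge2$. Parametrize all curves on $[0,J]$, so that their speeds are at most $\ell$. Fix a maximal $r$-separated subset of $N$, and let $x_j$ be a point of it nearest to $\gamma(j)$. For $1\le j<J$, let $e_j$ be the excess of $\gamma|_{[j-1,j+1]}$, and put
\[
k_j=1+\lfloor\ell e_j/r^2\rfloor,\qquad K=\sum_jk_j\ge J/2 .
\]
By the triangle inequality, the excesses of non-overlapping subarcs add up to at most $e(\gamma)$. Separating even and odd $j$ gives $\sum_je_j\le2e(\gamma)$. Therefore
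\begin{equation}\label{K}
rK\le rJ+2\ell e(\gamma)/r\le C\big(\theta+e(\gamma)/\theta\big).
\end{equation}

The \emph{code} of $\gamma$ consists of the sequences $(x_j)$ and $(k_j)$, and the integer power $H$ of $2$ for which the speed lies in $[H,2H)$. We count the codes with a given $K$. There are $O(\log n)$ choices of $H$, at most $Cr^{-2d}$ choices of $(x_0,x_1)$, and at most $2^K$ choices of $(k_j)$. Given $x_{j-1},x_j,k_j$, Lemma \ref{L3} confines $x_{j+1}$ to a set of diameter $Cr\sqrt{k_j}$, which leaves at most $e^{Ck_j}$ choices. So there are at most $n^Ce^{CK}$ such codes.

\underline{\textbf{Step 3: Curves with one code.}} Let $\Gamma$ be the set of admissible curves with a given code, and fix $\gamma_0\in\Gamma$. Both are deterministic. Summing Lemma \ref{L3} over $j$ gives
\begin{equation}\label{H1}
\|\gamma-\gamma_0\|_{H^1[0,J]}\le Cr\sqrt K,\qquad\gamma\in\Gamma .
\end{equation}
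We freeze the velocity by defining
\[
\tilde X(\gamma)=\frac1H\int_0^J\dot\gamma_0(t)^\top W(\gamma(t))\,\dot\gamma_0(t)\,dt .
\]
By \eqref{H1}, the Cauchy--Schwarz inequality and $J\le2K$,
\begin{equation}\label{freeze}
|X(\gamma)|\le|\tilde X(\gamma)|+C\tau\|\dot\gamma-\dot\gamma_0\|_1\le|\tilde X(\gamma)|+C\tau rK .
\end{equation}

Let $\gamma,\gamma'\in\Gamma$ satisfy $\|\gamma-\gamma'\|_\infty\le\varepsilon r$. The contribution of $W_a$ to $\tilde X(\gamma)-\tilde X(\gamma')$ is centered, and it is bounded by
\begin{equation}\label{summand}
C\varepsilon\|W_a\|_{(r)}\big(l_a(\gamma)+l_a(\gamma')\big).
\end{equation}
By \eqref{occup} and Bernstein's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{incr}
|\tilde X(\gamma)-\tilde X(\gamma')|\le C\varepsilon\big(\sigma\sqrt{ru}+\tau ru\big).
\end{equation}
The same bound with $\varepsilon=1$ holds for $|\tilde X(\gamma)|$.

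After rescaling time to $[0,1]$, \eqref{H1} places $\Gamma-\gamma_0$ in an $H^1$ ball of radius $Cr\sqrt{JK}\le CrK$. So $\Gamma$ has subsets $\Gamma_i$ that are $2^{-i}r$-dense in the supremum norm, with $\log|\Gamma_i|\le C2^iK$. Let $I=\lceil\log_2(1/r)\rceil$ and $u_i=C_1(2^iK+\log n)$. Apply \eqref{incr} with $u=u_0$ to the elements of $\Gamma_0$. For $1\le i\le I$, apply it with $u=u_i$ to the pairs in $\Gamma_i\times\Gamma_{i-1}$ at distance at most $3\cdot2^{-i}r$. If $C_1$ is large, the count in Step 2 shows that all these bounds hold, for all codes and all $K\ge1$, with probability at least $1-n^{-3}$.

On this event, approximate $\gamma\in\Gamma$ successively in $\Gamma_0,\dots,\Gamma_I$ and add the increments. By \eqref{summand} and \eqref{occup}, the final remainder is at most $C\tau2^{-I}\le C\tau r$. Using $I\le C\log n$ and \eqref{freeze}, we obtain
\[
|X(\gamma)|\le C\sigma\sqrt{r(K+\log n)}+C\tau rK\log n .
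\]

\underline{\textbf{Step 4: Absorbing the excess.}} Insert \eqref{K} and write $e=e(\gamma)$. The right side is at most
\[
C\sigma\sqrt{\theta+r\log n}+C\sigma\sqrt{e/\theta}+C\tau\theta\log n+C\tau e\,\theta^{-1}\log n .
\]
The second term is at most $e/2+C\sigma^2/\theta$, and the third is at most $C\sigma\sqrt\theta$. By \eqref{small}, the fourth is at most $Ce/\log n\le e/2$, and $\sigma^2/\theta\le\sigma\sqrt\theta$. This proves \eqref{claim}.
\end{proof}

\section{Proofs of Lemma \ref{L1} and Theorem \ref{T2}}\label{AB}

\begin{proof}[Proof of Lemma \ref{L1}]
Let $\phi_a(y)$ be the vector of monomials of degree at most $p$ in the $d$ coordinates of $\Pi_a(y-a)/r$. Put $G_a=\sum_{Y_i\in N_a}\phi_a(Y_i)\phi_a(Y_i)^\top$. Then
\[
\hat Q_a(y)=\sum_{Y_i\in N_a}\big(\phi_a(y)^\top G_a^{-1}\phi_a(Y_i)\big)S_i .
\]
The cell $N_a$ contains $N\cap B(a,r/2)$ and lies within distance $r$ of $a$. Hence $\EE G_a\succeq cnr^dI$ and $|\mathcal A|\le Cr^{-d}\le n$. Apply Bernstein's inequality to the entries of $G_a$. With probability at least $1-Cne^{-cnr^d}\ge1-n^{-4}$, every cell has at most $Cnr^d$ points and satisfies $G_a\succeq cnr^dI$. Condition on such a design.

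On $B(a,2r)$ the weights above have bounded absolute sum and reproduce polynomials of degree at most $p$. Taylor's theorem shows that the conditional mean of $\hat Q_a$ is $\sC+O(b+r^\beta)$ there. Let $Z_a$ be $\psi_a$ times the centered part of $\hat Q_a$, and let $\xi_i=S_i-\EE[S_i|Y_i]$. The $Z_a$ are independent because the cells are disjoint, and
\[
\|Z_a\|_{(r)}\le\frac{C}{nr^d}\Big\|\sum_{Y_i\in N_a}\phi_a(Y_i)\otimes\xi_i\Big\| .
\]
This gives the second moment bound. Truncating $\xi_i$ at $C\log n$ changes it with probability at most $n^{-20}$, and changes its mean by $O(n^{-10})$. Bernstein's inequality then bounds the sum by $C(\sqrt{vnr^d\log n}+\log^2n)$, with probability at least $1-n^{-8}$. The last assertion follows from a union bound and the bounded overlap of the balls $B(a,2r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $\hat\sd_r$ and $\sd_g$ are bounded, we may assume that $b$ is small. Condition \eqref{cond} implies the hypotheses of Lemma \ref{L1} and $r\ge1/n$. It also gives
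\[
\sigma/\sqrt\theta\ge\max\{\sigma,1/(nr^d)\}\log^{9/2}n .
\]
So the quantity $\tau$ in \eqref{sigma} satisfies
\begin{equation}\label{tau}
\tau\log^2n=o(\sigma/\sqrt\theta),\qquad\tau^2\le\sigma^2/\theta\le\sigma\sqrt\theta .
\end{equation}

Put $\lambda=r^{1-\bar\beta/2}$. There is a twice continuously differentiable symmetric field $\sC^\circ$ with $\|\sC^\circ-\sC\|_\infty\le Cr^\beta$, whose derivatives of order $j=1,2$ are bounded by $C\lambda^{-j}$. For $\beta>2$, take $\sC^\circ=\sC$. For $\beta\le2$, use a fixed partition of unity and mollify in charts with an even kernel of width $r$. The first two derivatives are then $O(1+r^{\beta-1})$ and $O(r^{\beta-2})$, as required.

Condition on a design as in Lemma \ref{L1}. Let $Z_a'$ be $Z_a\chi\{\|Z_a\|_{(r)}\le C\tau\}$ minus its mean. By the Cauchy--Schwarz inequality, this mean has norm at most $C\sigma n^{-4}$. With conditional probability at least $1-n^{-7}$ no truncation occurs, and then
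\[
\hat\sC_r=\sC^\circ+\sum_aZ_a'+O(b+r^\beta+\sigma n^{-4}).
\]
The values of $\sC$ have a spectral gap of at least $1/\Lambda$ after the $d$th eigenvalue. So $\Td$ is smooth, with bounded derivatives, on a fixed neighborhood of them. Put $W_a(y)=\nabla\Td[\sC^\circ(y)]\,Z_a'(y)$ and $W=\sum_aW_a$. Taylor's theorem gives
\[
\Td[\hat\sC_r]=\Td[\sC^\circ]+W+O(b+r^\beta+\sigma n^{-4}+\tau^2).
\]

Let $g^\circ$ be the metric defined by $\Td[\sC^\circ]$. The $W_a$ are independent and centered. Since $\lambda\ge r$, they satisfy $\|W_a\|_{(r)}\le C\|Z_a'\|_{(r)}$. By \eqref{tau}, Theorem \ref{T1} applies to $g^\circ$ and $W$, with $C\sigma$ in place of $\sigma$ and a larger constant $\Lambda$.

A small uniform change of a metric changes its distances by at most a constant multiple of that change. Comparing $\hat g$ with $g^\circ+W$, and $g^\circ$ with $g$, we get
\[
\|\hat\sd_r-\sd_g\|_\infty\le C\big(b+r^\beta+\sigma^{4/3}+\sigma r^{\bar\beta/4}+\sigma\sqrt{r\log n}\big)
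\]
with probability at least $1-n^{-2}$. If $\beta\ge2$, then $\sigma r^{\bar\beta/4}=\sigma\sqrt r$. If $\beta<2$, Young's inequality gives $\sigma r^{\beta/4}\le\sigma^{4/3}+r^\beta$.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{AC}

For the lower bounds, fix a smooth metric $g_0$ on $N$ that is Euclidean in a coordinate cube $[-2,2]^d$. Let $\sC_0$, $\sd_0$ and $\mu$ be its covariance field, distance and normalized volume. Write points of the cube as $(s,z)\in\RR\times\RR^{d-1}$. We need two lemmas, both of which are used again in Appendix \ref{AD}.

\begin{lemma}\label{L4}
Let $\PP_0,\PP_1$ be the laws of the data under two priors, and suppose that $\EE_0(d\PP_1/d\PP_0)^2\le C$. Suppose that, with prior probability $1-o(1)$, the parameter is in $\mathcal M(\beta,\Lambda)$, and $\|\sd_g-\sd_0\|_\infty$ is $o(t_n)$ under the first prior and at least $t_n$ under the second. Then $\mathcal R_n\ge ct_n$.
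\end{lemma}

\begin{proof}
For an estimator with maximal risk $R$, let $F=\{\|\hat\sd-\sd_0\|_\infty>t_n/2\}$. Markov's inequality gives $\PP_0(F)+\PP_1(F^c)\le CR/t_n+o(1)$. The Cauchy--Schwarz inequality gives $\PP_1(F)^2\le C\PP_0(F)$, so the left side is bounded away from zero.
\end{proof}

Fix smooth functions $h_0,h_1$ with values in $[0,1]$. Let $h_0$ be supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $h_1$ be supported in $(-1,1)^{d-1}$, with $h_1(0)=1$. For $w:[0,1]\to[-1/2,1/2]^{d-1}$, define a tube and a function supported in it by
\begin{gather*}
T_w=\{(s,z):0\le s\le1,\ |z-w(s)|_\infty\le r\},\\
u_w(s,z)=r^\beta h_0(s)\,h_1\big((z-w(s))/r\big).
\end{gather*}
The endpoints of the \emph{central curve} $s\mapsto(s,w(s))$ are at $\sd_0$-distance at least $1$. Put
\[
\omega(r)=\begin{cases}\log(1/r),&\beta\ge2,\\ 1,&\beta<2,\ d\ge3,\\ \log^{-2}(1/r),&\beta<2,\ d=2.\end{cases}
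\]

\begin{lemma}\label{L5}
Fix $\varepsilon\in(0,1]$. For small $r$ there is a random smooth $w$ as above with the following properties.
\begin{enumerate}
\item $w(0)$ is uniform on $[-1/4,1/4]^{d-1}$ and independent of $w-w(0)$.
\item $|\dot w|^2\le\varepsilon r^\beta$ and $|\nabla^ju_w|\le C_jr^{\beta-j}$ for all $j\ge0$. In particular, $\|u_w\|_{C^\beta}\le C$.
\item For an independent copy $w'$ and a constant $c_\varepsilon>0$,
\[
\EE\exp\big(c_\varepsilon\,\omega(r)\,r^{2\beta-D}\,|T_w\cap T_{w'}|\big)\le2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\beta\ge2$, let $w$ be constant. Two tubes meet with probability at most $Cr^{d-1}$, and their overlap is at most $Cr^{d-1}=Cr^{D-2\beta}$. This gives (3) for small $c_\varepsilon$.

If $\beta<2$, we use a continuous version of the construction in \cite{HM}. Put $J=\lfloor c\sqrt\varepsilon\,r^{\beta/2-1}\rfloor$ and $I=\lfloor\log_2J\rfloor$. Let $b_i=1/(2(i+1)^2)$ if $d\ge3$, and $b_i=1/(I+1)$ if $d=2$. With independent $U_{i,k}$ uniform on $[-1,1]^{d-1}$, define
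\[
\Delta_j=\sum_{i=0}^Ib_iU_{i,\lfloor j/2^i\rfloor},\qquad w(s)=w(0)+r\sum_{j=0}^{J-1}\Delta_j\,h_2(Js-j).
\]
Here $h_2$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Since $|\Delta_j|_\infty\le1$, the $j$th derivative of $w$ is $O(rJ^j)$ for $j\ge1$. For small $c$ this gives (2), because $J\le1/r$.

Condition on $w'$ and $w(0)$. The tubes can meet over $[j/J,(j+1)/J]$ only on the event
\[
F_j=\{|w(j/J)-w'(j/J)|_\infty\le4r\}.
\]
If $Z$ is the number of events $F_0,\dots,F_{J-1}$ that occur, then
\[
|T_w\cap T_{w'}|\le(2r)^{d-1}Z/J\le C_\varepsilon r^{D-2\beta}Z .
\]
Let $\mathcal F_j$ be generated by the $U_{i,k}$ with $k2^i<j$, so that $F_j\in\mathcal F_j$. If $2^{i+1}\le t<2^{i+2}$, then $[j,j+t)$ contains a block $[k2^i,(k+1)2^i)$. The variable $U_{i,k}$ is independent of $\mathcal F_j$ and enters $w((j+t)/J)$ with coefficient $r2^ib_i$. Conditioning on all the other variables gives $\PP(F_{j+t}|\mathcal F_j)\le(4/(2^ib_i))^{d-1}$. Thus
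\[
\sum_{t=0}^{J-1-j}\PP(F_{j+t}|\mathcal F_j)\le G:=2+\sum_{i=0}^I2^{i+1}\Big(\frac4{2^ib_i}\Big)^{d-1}\le\frac C{\omega(r)} .
\]
Successive conditioning yields
\[
\EE Z^k\le k!\sum_{j_1\le\dots\le j_k}\PP(F_{j_1}\cap\dots\cap F_{j_k})\le k!\,G^k .
\]
Hence $\EE e^{Z/(2G)}\le2$, which proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\underline{\textbf{Upper bounds.}} Use Theorem \ref{T2} with $b=0$ and $v=C$. For the stated bandwidths, $nr^d$ and $1/\theta$ grow polynomially in $n$, so \eqref{cond} holds. If $\beta\ge2$, then $\sigma^2\asymp r^{2\beta-1}/\log n$. If $\beta<2$, then $\sigma^2\asymp r^{3\beta/2}$. In both cases every term of \eqref{upper} is $O(r^\beta)$. The exceptional event contributes $O(n^{-2})$ to the risk.

\underline{\textbf{Lower bounds.}} Let the $Y_i$ have law $\mu$. Under the first prior $\sC=\sC_0$. Under the second, $\sC=(1+u_w)\sC_0$, with $w$ from Lemma \ref{L5}. All these parameters are in $\mathcal M(\beta,\Lambda)$ when $\Lambda$ is large. Under the second prior the central curve has length
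\[
\int_0^1(1+r^\beta h_0)^{-1/2}(1+|\dot w|^2)^{1/2}\,ds\le1-cr^\beta ,
\]
provided that $\varepsilon$ is a small constant. So $\|\sd_g-\sd_0\|_\infty\ge cr^\beta$.

If $\varphi_u$ is the centered normal density with variance $1+u$, then $\int\varphi_u\varphi_{u'}/\varphi_0=(1-uu')^{-1/2}$. Let $\mathcal L_w$ be the likelihood ratio of the data for a given $w$. It follows that
\[
\EE_0\mathcal L_w\mathcal L_{w'}=\Big(\int(1-u_wu_{w'})^{-dm/2}d\mu\Big)^n\le\exp\big(Cnr^{2\beta}|T_w\cap T_{w'}|\big).
\]
Choose $r^D=c\,\omega(1/n)/n$ with $c$ small. Then $\omega(r)\asymp\omega(1/n)$, with constants independent of $c$ for large $n$. Averaging over $w,w'$ and using Lemma \ref{L5}(3) gives $\EE_0(d\PP_1/d\PP_0)^2\le2$. Lemma \ref{L4} yields $\mathcal R_n\ge cr^\beta$, which is the claim in all three cases.
\end{proof}

\section{Proofs of Lemma \ref{L2} and Theorem \ref{T4}}\label{AD}

\begin{proof}[Proof of Lemma \ref{L2}]
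Condition on $Y_i=y$ and work in $T_yN\cong\RR^d$. Write $A^{-1/2}\sC A^{-1/2}=I+\Delta$, so that $\|\Delta\|\le\eta$. Write $A^{-1/2}V=\varrho\vartheta$ with $|\vartheta|=1$. This vector is uniform on an ellipsoid with radial function
\[
R(\vartheta)=(\vartheta^\top(I+\Delta)^{-1}\vartheta)^{-1/2}=1+\tfrac12\vartheta^\top\Delta\vartheta+O(\eta^2),
\]
and $R\ge1-\eta$. Let $\langle\cdot\rangle$ be the average over the unit sphere. For a bounded function $F$, polar coordinates give
\begin{align*}
\EE\big[F(\vartheta)\chi\{\varrho>1-\eta\}\big]&=\det(I+\Delta)^{-1/2}\big\langle F\cdot(R^d-(1-\eta)^d)\big\rangle\\
&=d\,\big\langle F\cdot(\eta+\tfrac12\vartheta^\top\Delta\vartheta)\big\rangle+O(\eta^2).
\end{align*}
Taking $F=1$ shows that the shell has probability $O(\eta)$. Since $S_i$ is bounded, and is constant off the shell, its conditional variance is $O(\eta)$.

Now take $F=(d+2)\vartheta\vartheta^\top-I$. We have
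\[
\langle\vartheta\vartheta^\top\rangle=\frac Id,\qquad\langle(\vartheta^\top\Delta\vartheta)\vartheta\vartheta^\top\rangle=\frac{2\Delta+(\operatorname{tr}\Delta)I}{d(d+2)}.
\]
So the expectation above is $2\eta I+\Delta+O(\eta^2)$. Hence $A^{-1/2}\EE[S_i|Y_i]A^{-1/2}=I+\Delta+O(\eta^2)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T4}]
Split the bursts into $\lceil\log_2n\rceil+2$ groups of size $n'\asymp n/\log n$. Each stage below uses a new group, and we condition on the earlier groups. Put $\delta=(\log^3n/n)^{1/(\beta+d)}$, so that $n'\delta^d\asymp\delta^{-\beta}\log^2n$.

If $\|\hat\sC-\sC\|_\infty\le t$ and $t$ is small, then $\Pi_y\hat\sC(y)\Pi_y$ is a $Ct$-pilot. Apply Lemma \ref{L1} with bandwidth $\delta$ to ordinary covariances. This gives a $c_1$-pilot, for any fixed small $c_1$. Given an $\eta$-pilot, Lemmas \ref{L2} and \ref{L1} with bandwidth $\delta$ give a new pilot of accuracy
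\[
C\big(\eta^2+\delta^\beta+\sqrt{\eta\delta^\beta}\big).
\]
This is at most $\eta/2$ when $C_2\delta^\beta\le\eta\le c_1$, for suitable constants. After at most $\log_2n$ halvings we have an $\eta$-pilot with deterministic $\eta\asymp\delta^\beta$.

Apply Theorem \ref{T2} to the shell covariances of the last group, with $b=C\eta^2$, $v=C\eta$ and $r=(\eta/n')^{1/D}$. Up to logarithmic factors, $r^\beta$ equals $\eta^\kappa$. By \eqref{gap}, $\eta^2=o(r^\beta)$ and $\eta/r^\beta$ grows polynomially in $n$. Moreover,
\[
\sigma^2\asymp r^{2\beta-\bar\beta/2},\qquad\theta\asymp r^{\bar\beta/2},\qquad n'r^d=\eta\,r^{\bar\beta/2-2\beta}\ge r^{-\beta/2},
\]
and $vn'r^d\asymp(\eta/r^\beta)^2\theta$. So \eqref{cond} holds, and the error is at most
\[
Cr^\beta\sqrt{\log n}\le C\big(n^{-\frac{2\beta+d}{\beta+d}}\log^4n\big)^{\beta/D}\sqrt{\log n}\le Cn^{-\frac{\kappa\beta}{\beta+d}}\log^3n .
\]
We output $0$ if some stage is undefined. The exceptional events have total probability $O(1/n)$, which is negligible by \eqref{gap}.
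\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T4}]
A sharp edge would reveal the tube, so we conceal it behind a random perturbation of the edge.

\underline{\textbf{Step 1: A boundary model.}} For a positive function $f$ on $N$, take $\sC=f^{2/(dm)}\sC_0$, and let the law of $Y_i$ be proportional to $f\mu$. Let $\nu$ be the measure on tuples $(y,v_1,\dots,v_m)$ given by $\mu$ and $m$ copies of Lebesgue measure on $T_yN$, each normalized so that the unit $g_0$-ball has mass one. Put $\rho=\max_j|v_j|_{g_0}^{dm}$. The image of $\nu$ under $(y,\rho)$ is $\mu\otimes d\rho$. A burst has law proportional to $\nu$ restricted to $\{\rho\le f(y)\}$.

Consider a Poisson process of intensity $2n\nu$ on this set. Its likelihood is
\begin{equation}\label{lik}
\exp\Big(-2n\int f\,d\mu\Big)\prod_i\chi\{\rho_i\le f(y_i)\},
\end{equation}
up to a factor independent of $f$. If $f\ge3/4$, the process has at least $n$ points with probability $1-o(1)$, and $n$ randomly chosen points are then independent bursts. So it suffices to apply the argument of Lemma \ref{L4} to the Poisson process.

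\underline{\textbf{Step 2: The priors.}} Choose $\delta\asymp n^{-1/(\beta+d)}$ with $1/\delta$ an even integer. For a small constant $c_3$, put
\[
\eta=\frac{\delta^\beta}{\log n},\qquad r^D=\frac{c_3\,\eta}{n\log^2n}.
\]
Up to logarithmic factors $r$ equals $\delta^\kappa$. By \eqref{gap},
\begin{equation}\label{scales}
r=o(\delta),\qquad r^\beta=o(\eta),\qquad\eta^{4/3}+\eta\sqrt{\delta\log n}=o(r^\beta).
\end{equation}

Tile $[0,1]\times[-1,1]^{d-1}$ by cubes $Q$ of side $\delta$. Let $\psi_Q,\phi_Q$ be rescaled smooth bumps with values in $[0,1]$. The bump $\psi_Q$ is supported in $Q$ and equals $1$ on the concentric cube $Q/2$. The bump $\phi_Q$ is supported in $Q/2$ and equals $1$ on $Q/4$. With independent standard exponential variables $\xi_Q$, set
\[
f=f_*+\eta\sum_Q\xi_Q\psi_Q+u,\qquad f_*=1-\eta\sum_Q\psi_Q .
\]
Under the first prior $u=0$. Under the second, $u=u_w\sum_Q\phi_Q$, where $w$ is independent of the $\xi_Q$ and is chosen as follows. Put
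\[
F(w)=\int_0^1h_0(s)\sum_Q\phi_Q(s,w(s))\,ds\in[0,1].
\]
For the curve of Lemma \ref{L5}, $w(s)$ is uniform modulo $\delta$, so $\EE F(w)\ge4^{-d}/2$. Hence the event $\{F(w)\ge4^{-d-1}\}$ has probability at least $4^{-d-1}$. We condition $w$ on this event.

\underline{\textbf{Step 3: Separation.}} With probability $1-o(1)$, all $\xi_Q\le3\log n$. Then $\|f\|_{C^\beta}\le C$, the parameter is in $\mathcal M(\beta,\Lambda)$, and
\[
g=\Big(1-\frac{2}{dm}(f-1)+O(\eta^2\log^2n)\Big)g_0 .
\]
Under the first prior, apply Theorem \ref{T1} to $g_0$ with $\delta$ in place of $r$, with $\lambda=1$ and with $\sigma=C\eta$. For this we truncate $\xi_Q$ at $3\log n$, which changes its mean by $n^{-3}$. The uniform bound on the summands holds because $\theta$ is polynomially small. By \eqref{scales}, $\|\sd_g-\sd_0\|_\infty=o(r^\beta)$ with probability $1-o(1)$.

Under the second prior, given $w$, the sum $\eta\sum_Q(\xi_Q-1)\int_0^1\psi_Q(s,w(s))\,ds$ is centered and has variance at most $\eta^2\delta$. By Chebyshev's inequality and \eqref{scales}, with probability $1-o(1)$ the central curve has length at most
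\[
1-\frac{F(w)}{dm}r^\beta+\varepsilon r^\beta+o(r^\beta).
\]
For a small constant $\varepsilon$, this gives $\|\sd_g-\sd_0\|_\infty\ge cr^\beta$.

\underline{\textbf{Step 4: The second moment.}} Fix $u$ and average \eqref{lik} over the untruncated $\xi_Q$. Let $\Xi_{u,Q}$ be the least $x\ge0$ such that all points over $Q$ satisfy
\[
\rho_i\le(f_*+\eta x\psi_Q+u)(y_i),
\]
and let it be infinite if there is no such $x$. Put $\alpha=2n\eta\int\psi_Q\,d\mu\le C$. The average over $\xi_Q$ produces the factor $\int_{\Xi_{u,Q}}^\infty e^{-(1+\alpha)x}dx$.

On $Q$ we have $0\le u\le r^\beta\psi_Q$, so $\Xi_{u,Q}\le\Xi_{0,Q}\le\Xi_{u,Q}+r^\beta/\eta$. The averaged laws for $u$ and for $0$ are therefore mutually absolutely continuous. Their likelihood ratio is $\mathcal L_u=\prod_Q\mathcal L_{u,Q}$, where
\[
\mathcal L_{u,Q}=e^{-2n\int_Qu\,d\mu}(1+H_{u,Q}),\qquad H_{u,Q}=e^{(1+\alpha)(\Xi_{0,Q}-\Xi_{u,Q})}-1 .
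\]
We have $0\le H_{u,Q}\le Cr^\beta/\eta$. Under $\PP_0$ the cubes are independent, and each $\mathcal L_{u,Q}$ has mean one.

Let $u,u'$ come from $w,w'$. Since $H_{u,Q},H_{u',Q}\ge0$ and the exponential prefactors are at most one,
\[
\EE_0\mathcal L_{u,Q}\mathcal L_{u',Q}=1+\operatorname{Cov}_0(\mathcal L_{u,Q},\mathcal L_{u',Q})\le1+\EE_0H_{u,Q}H_{u',Q}.
\]
Suppose that $H_{u,Q}H_{u',Q}\ne0$. Then $\Xi_{0,Q}>0$, and both $u$ and $u'$ are positive at any point that attains $\Xi_{0,Q}$. Such a point has $y_i\in Q\cap T_w\cap T_{w'}$ and $\rho_i>f_*(y_i)$. The expected number of points with these two properties is at most $2n\eta\,\mu(Q\cap T_w\cap T_{w'})$. Multiplying over $Q$ gives
\[
\EE_0\mathcal L_u\mathcal L_{u'}\le\exp\big(Cn\eta^{-1}r^{2\beta}|T_w\cap T_{w'}|\big).
\]
In every case $\omega(r)\ge c\log^{-2}n$, so Lemma \ref{L5}(3) applies when $c_3$ is small. The conditioning in Step 2 costs only a constant factor. Thus $\EE_0(d\PP_1/d\PP_0)^2\le C$, and
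\[
\mathcal R_n\ge cr^\beta\ge c\,n^{-\frac{\kappa\beta}{\beta+d}}(\log n)^{-3\beta/D}.
\]
Since $\beta/D<1/2$, the claim follows.
\end{proof}

\section{Proof of Proposition \ref{P1}}\label{AE}

The constants in our upper bounds depend on $N$ only through its reach, its volume and $k$ derivatives of its charts. They are therefore uniform over $\mathcal N_k$.

By \cite[Theorem 6]{AL}, for densities bounded above and below there is an estimator of $N\in\mathcal N_k$ whose expected Hausdorff error is at most $C(\log n/n)^{k/d}$. Compute it from half of the points $Y_i$. Choose a nearly closest manifold $\hat N$ from a countable Hausdorff-dense subset of $\mathcal N_k$. The Hausdorff distance $t$ between $\hat N$ and $N$ then satisfies $\EE t\le C(\log n/n)^{k/d}$.

Suppose that $t$ is small. Let $\pi$ be the nearest point projection onto $\hat N$, and let $\hat\Pi$ be the orthogonal projection onto $T_{\pi(y)}\hat N$. By the reach bound, a chord of length $h$ of either manifold lies within $O(h^2)$ of the tangent space at its endpoint. Comparing chords of length $\sqrt t$ shows that $T_yN$ and $T_{\pi(y)}\hat N$ make an angle $O(\sqrt t)$. Also $\nabla\pi(y)=(I+O(t))\hat\Pi$. Hence $\pi:N\to\hat N$ is a local diffeomorphism. It is onto because $\hat N$ is connected. It is one-to-one because a short chord of $N$ cannot be normal to $\hat N$. The maps $\pi$, $\pi^{-1}$ and $\hat\Pi$ have $k-1$ bounded derivatives.

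For the other half of the data, the projected bursts $(\pi(Y_i),\hat\Pi V_{i1},\dots,\hat\Pi V_{im})$ follow exactly the same burst model on $\hat N$. Their covariance field is $\sC'(\pi(y))=\hat\Pi\sC(y)\hat\Pi$, and the parameter lies in the class $\mathcal M(\beta,C)$ of $\hat N$. The corresponding metric satisfies $g'(\hat\Pi v,\hat\Pi v)=g(v,v)$, so
\[
\sd_{g'}(\pi(y),\pi(z))=(1+O(t))\,\sd_g(y,z).
\]
Run the estimator on $\hat N$ and evaluate it at $(\pi(y),\pi(z))$. This adds $O(t)$ to the error. When $t$ is not small, the error is $O(t)$ because the estimator is bounded. By \eqref{gap} and $k\ge\beta+3$, $\EE t$ is negligible compared with the rates in both theorems. \qed

\end{document}
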